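# On the Exact Limits of Model Selection Consistency of Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Irrepresentable Condition, Lasso selects the true model if the signal is strong enough and the predictors are not too numerous. Zhao and Yu (2006) allow polynomially many predictors when the noise has finitely many moments, and a stretched exponential number when it is Gaussian.

In this paper, we find the limits of this guarantee over their class of designs, for every noise distribution with finite variance. The limits are set by Shannon's distortion-rate function of the noise at rate $n^{-1}\log m$, where $m$ is the number of irrelevant predictors, together with a condition on the tail of the noise. When the true model grows and $m$ is superpolynomial in $n$, we obtain the threshold with its exact constant. For arbitrary growth of $m$, we obtain a necessary and sufficient condition for consistency at all noise levels.

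As a consequence, we determine the largest dimension permitted by $2k$ finite moments. The polynomial limit of Zhao and Yu has the right exponent only while that exponent is below one. Above one, the true limit is stretched exponential, and we give its exact order.

**Keywords:** Lasso, sign consistency, Irrepresentable Condition, heavy tails, rate distortion

## 1. Introduction

Lasso (Tibshirani, 1996) is often used to pick a few predictors out of a very large pool. Each irrelevant predictor in the pool is one more chance of a spurious correlation with the noise. We ask how large the pool can be before selection breaks down, and how the answer depends on the noise distribution.

Consider the linear model
$$Y=X\beta+\varepsilon ,$$
where $X$ is a deterministic $n\times p$ matrix. The entries of $\varepsilon$ are i.i.d. from a fixed law with mean $0$ and variance $\sigma^2\in(0,\infty)$. The vector $\beta$ has $q$ nonzero entries, and $m=p-q$ predictors are irrelevant. A Lasso estimate is
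$$\hat\beta(\lambda)\in\arg\min_b\ \|Y-Xb\|_2^2+\lambda\|b\|_1 . \tag{1}$$

The role of the Irrepresentable Condition was identified by Zhao and Yu (2006), Meinshausen and Bühlmann (2006) and Zou (2006). For large $p$, Zhao and Yu assume in addition normalized columns, an eigenvalue bound, $q=O(n^{c_1})$, and nonzero coefficients of size at least of order $n^{(c_2-1)/2}$. Put $\gamma=c_2-c_1\in(0,1]$. Their Theorem 3 gives sign consistency for $p=o(n^{k\gamma})$ under $2k$ moments. Their Theorem 4 gives it for $p=O(e^{n^{c_3}})$, $c_3<\gamma$, under Gaussian noise. They also remark that the polynomial limit cannot be raised without more moments.

Later work has gone in several directions. Wainwright (2009) treats sub-Gaussian noise with a penalty of order $\sqrt{n\log p}$, and finds sharp thresholds for Gaussian random designs. Lahiri (2021) gives necessary and sufficient conditions for a given sequence of high dimensional models, in the form of a lower and an upper irrepresentable condition. For heavy tails, Wu and Wu (2016) apply Nagaev-type inequalities. Lounici (2008) allows nearly exponential $p$ for thresholded Lasso under finite variance, but needs incoherence and a bound on $n^{-1}\sum_i\max_jX_{ij}^2$. Without such a bound, one can use the maximal inequality of Basu and Kuchibhotla (2025, Theorem 4.3). For $k\gamma>1$ it permits $\log p$ of order $n^{(k\gamma-1)/(2k-1)}$, up to logarithms. To our knowledge, neither the optimal dimension under a moment condition nor the threshold for a general noise law has been determined for Zhao and Yu's class.

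We determine both. In particular, the optimal exponent is $(k\gamma-1)/(k-1)$. The idea is to view the irrelevant predictors as a codebook for the noise. Lasso is misled when some codeword explains too much of the noise, so the least favorable design is an optimal lossy source code (Shannon, 1959). The classical coding theorem is not enough here, because the rate usually tends to zero and we need the vanishing explained variance to a relative error $o(1)$. No and Weissman (2014) study such rates for Gaussian sources. We prove the version needed for general sources.

Section 2 states the results and evaluates the threshold for common noise families. Section 3 illustrates them, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. Sign Consistency and the Distortion-Rate Function

Let $X(1)$ and $X(2)$ hold the relevant and the irrelevant columns. Partition $C=X^TX/n$ accordingly into blocks $C_{11},C_{12},C_{21},C_{22}$, and let $s$ be the vector of signs of the nonzero coefficients. Fix $0<M_2<M_1$ and $0<\eta\le1$. Given $q=q_n\geq1$, $m=m_n$ and $b_n>0$, let $\mathcal M_n$ be the class of models $(X,\beta)$ with
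$$\max_jC_{jj}\le M_1,\qquad C_{11}\succeq M_2I,\qquad \|C_{21}C_{11}^{-1}s\|_\infty\le1-\eta,\qquad \min_{\beta_j\ne0}|\beta_j|\ge b_n. \tag{2}$$
These are the assumptions of Zhao and Yu, the third being their Strong Irrepresentable Condition.

**Definition 1.** Lasso is **Strongly Sign Consistent** on $\mathcal M_n$ if there is a deterministic sequence $\lambda_n$ such that
$$\inf_{\mathcal M_n}P\big(\hat\beta(\lambda_n)\text{ is unique and }\operatorname{sign}\hat\beta(\lambda_n)=\operatorname{sign}\beta\big)\to1 .$$
It is **General Sign Consistent** on $\mathcal M_n$ if $\inf_{\mathcal M_n}P(E_n)\to1$. Here $E_n$ is the event that some solution of (1), for some $\lambda\ge0$, has the signs of $\beta$.

We measure the signal and the dimension by
$$t_n=\frac{2\eta M_2}{\sqrt{M_1-M_2}}\sqrt{\frac n{q_n}}\;b_n,\qquad R_n=\frac{\log m_n}{n},$$
and assume throughout that
$$q_n=o(n),\qquad m_n\to\infty,\qquad t_n\to\infty. \tag{3}$$
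In Zhao and Yu's setting, $t_n$ is at least of order $n^{\gamma/2}$.

**Definition 2.** For a centered random variable $\xi$ with finite variance, let
$$G_\xi(R)=\sup\{E(2V\xi-V^2):\ I(\xi;V)\le R\}.$$
The supremum is over square integrable $V$ jointly distributed with $\xi$, and $I$ is mutual information in nats.

Thus $G_\xi(R)=E\xi^2-D_\xi(R)$, where $D_\xi$ is the distortion-rate function under squared error. It is the variance that $R$ nats of information can explain. For Gaussian $\xi$ it equals $(1-e^{-2R})E\xi^2$.

Very large noise values need separate treatment. Define
$$J_n(T)=\sup_{x\ge T}\ \min\Big(n,\frac{m_nx^2}{T^2}\Big)P(|\varepsilon_1|>x),$$
which is nonincreasing in $T$.

**Tail Condition.** $J_n(\delta t_n)\to0$ for every $\delta>0$.

For $m_n\ge n$, this says simply that $\max_i|\varepsilon_i|=o_P(t_n)$. By a diagonal argument, the condition holds if and only if there is a sequence $T_n\to\infty$ with $T_n=o(t_n)$ and $J_n(T_n)\to0$. We call such a sequence *admissible*, and set
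$$\xi_n=\varepsilon_11\{|\varepsilon_1|\le T_n\}-E[\varepsilon_1;|\varepsilon_1|\le T_n],\qquad \tau_n=\sqrt{n\,G_{\xi_n}(R_n)} .$$

Two propositions underlie the results. Let $\mathbb B^n$ be the Euclidean unit ball, and let $\mathbb B^{n-q}$ consist of its vectors whose last $q$ coordinates vanish. For a finite nonempty $H\subset\mathbb B^n$, write $Z_H(x)=\max_{h\in H}h^Tx$.

**Proposition 1.** There are a constant $A$ and a bounded sequence $a_q\ge1$ with $a_q\to1$ as $q\to\infty$, depending only on $M_1,M_2,\eta$, such that the following hold for $0<\delta<1$.

(a) Let $\lambda_n=2(1-\delta)\sqrt{nM_1}\,t_n/(\eta a_q)$. For each model in $\mathcal M_n$ there is $H\subset\mathbb B^n$ with $|H|\le2m$ such that $\hat\beta(\lambda_n)$ is unique and has the correct signs with probability at least
$$P\big(Z_H(\varepsilon)<(1-\delta)t_n/a_q\big)-A\sigma^2/(\delta t_n)^2 .$$

(b) For each $H\subset\mathbb B^{n-q}$ with $|H|\le m$ there is a model in $\mathcal M_n$ with
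$$P(E_n)\le P\big(Z_H(\varepsilon)\le(1+\delta)a_qt_n\big)+A\sigma^2/(\delta t_n)^2 .$$

**Proposition 2.** Let $T_n$ be admissible.

(a) For all $H_n\subset\mathbb B^n$ with $|H_n|\le2m_n$, we have $Z_{H_n}(\varepsilon)\le\tau_n+o_P(t_n+\tau_n)$.

(b) Let $\delta>0$. Along any subsequence on which $\tau_n/t_n$ is bounded away from zero, there are $H_n\subset\mathbb B^{n-q}$ with $|H_n|\le m_n$ and $P(Z_{H_n}(\varepsilon)>(1-\delta)\tau_n)\to1$.

So $t_n$ is the largest spurious correlation that Lasso can withstand on the whole class, and $\tau_n$ is the largest that $m_n$ predictors can produce.

### 2.1 Model Selection Consistency for a Given Noise Distribution

**Theorem 1.** Assume $q_n\to\infty$ and the Tail Condition, and let $T_n$ be any admissible sequence.

(a) If $\limsup\tau_n/t_n<1$, Lasso is strongly sign consistent on $\mathcal M_n$.

(b) If $\limsup\tau_n/t_n>1$, Lasso is not general sign consistent on $\mathcal M_n$. In fact, along any subsequence with $\liminf\tau_n/t_n>1$, there are models in $\mathcal M_n$ with $P(E_n)\to0$.

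Part (b) concerns the entire Lasso path, so no rule for choosing $\lambda$ avoids the failure. In high dimensions the Tail Condition is itself necessary.

**Theorem 2.** If $\log m_n/\log n\to\infty$ and Lasso is general sign consistent on $\mathcal M_n$, then the Tail Condition holds.

Hence, for $q_n\to\infty$ and superpolynomial $m_n$, Theorems 1 and 2 decide both kinds of consistency for every noise law, except on the boundary $\limsup\tau_n/t_n=1$.

Zhao and Yu's theorems hold whatever the scale of the noise. Guarantees of this type have a complete characterization, with no restriction beyond (3).

**Theorem 3.** The following are equivalent.

(i) For every $c>0$, Lasso is strongly sign consistent on $\mathcal M_n$ under the noise $c\varepsilon$.

(ii) For every $c>0$, Lasso is general sign consistent on $\mathcal M_n$ under the noise $c\varepsilon$.

(iii) The Tail Condition holds, and $\tau_n=o(t_n)$ for some, equivalently every, admissible sequence.

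### 2.2 Model Selection Consistency under Moment Conditions

**Theorem 4.** Let $k\ge1$ be real, $0<\gamma\le1$ and $t_n\asymp n^{\gamma/2}$. Lasso is strongly sign consistent on $\mathcal M_n$ for every noise law with $E|\varepsilon_1|^{2k}<\infty$ *if and only if*
$$
\begin{cases}
m_n=O(n^{k\gamma}), & \text{when } k\gamma<1,\\[2pt]
\log m_n=O\big(n^{(k\gamma-1)/(k-1)}\log n\big), & \text{when } k\gamma\ge1\text{ and }\gamma<1,\\[2pt]
\log m_n=o(n), & \text{when }\gamma=1 .
\end{cases}\tag{4}
$$
The same statement holds for general sign consistency.

Increasing $b_n$ shrinks $\mathcal M_n$. Therefore (4) can replace $p=o(n^{k\gamma})$ in Zhao and Yu's Theorem 3, with no added assumption on the design or the noise. Their remark on tightness is correct for $k\gamma<1$ and fails for $k\gamma\ge1$. At $k\gamma=1$, every polynomial rate is allowed. If $q$ is bounded and the coefficients do not decay, finite variance already allows $\log p=o(n)$, in place of $p=o(n)$.

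### 2.3 Analysis and Explicit Thresholds

For common noise laws the truncation can be dropped and $G$ can be evaluated. Write $G=G_{\varepsilon_1}$ and
$$b_n^*=\frac{\sqrt{M_1-M_2}}{2\eta M_2}\sqrt{q_n\,G(R_n)} .$$

**Corollary 1. (Exact Signal Threshold)** Let $q_n\to\infty$ and $0<\delta<1$. In each case below, Lasso is strongly sign consistent on $\mathcal M_n$ if $b_n\ge(1+\delta)b_n^*$, and there are models in $\mathcal M_n$ with $P(E_n)\to0$ if $b_n\le(1-\delta)b_n^*$.

(a) The noise is arbitrary and $\liminf R_n>0$.

(b) $R_n\to0$ and $\sigma_*^2:=\sup_{\theta\ne0}2\theta^{-2}\log Ee^{\theta\varepsilon_1}<\infty$. Here, as $R\to0$,
$$G(R)\sim2\sigma_*^2R .$$

(c) $R_n\to0$, $\log m_n/\log n\to\infty$, and $-\log P(|\varepsilon_1|>x)\sim(x/\rho)^\nu$ with $0<\nu<2$. Here
$$G(R)\sim\rho^2R\,\big(\log(1/R)\big)^{2/\nu-1}.$$

(d) $R_n\to0$, $\log m_n/\log n\to\infty$, and $P(|\varepsilon_1|>x)\sim(x/\rho)^{-\alpha}$ with $\alpha>2$. Here
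$$G(R)\sim\frac{\alpha\rho^2}{\alpha-2}\Big(\frac R{\log(1/R)}\Big)^{1-2/\alpha}.$$

In case (b), sufficiency of a signal of this order follows from Wainwright (2009). The formula for $G$ in that case is the known zero-rate slope (Verdú, 1990; see also Bobkov and Götze, 1999; Wang and Gündüz, 2026).

The factor $\sqrt{q_n}$ comes from the worst case of $\|C_{11}^{-1}s\|_\infty$. For a particular design it can be replaced by the actual value, which extends Wainwright's form of sufficient condition to all noise laws with finite variance.

**Corollary 2. (Individual Designs)** Take a sequence of models satisfying (2), with $q_n\le m_n\to\infty$, and redefine
$$t_n=\frac{\sqrt n\,b_n}{\sqrt{M_1}\,\|C_{11}^{-1}s\|_\infty/\eta+1/\sqrt{M_2}} .$$
Suppose $t_n\to\infty$, the Tail Condition holds and $\limsup\tau_n/t_n<1$. Then, with probability tending to one, $\hat\beta(2\sqrt{nM_1}\,t_n/\eta)$ is unique and has the correct signs.

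## 3. Illustrative Examples

### 3.1 Example 1: Why the Polynomial Limit Ends at $m=n$

This example is only meant to give intuition. Suppose the noise has tail index $\alpha$. If $H$ consists of $m\le n$ coordinate vectors, with suitable signs, then $Z_H(\varepsilon)$ is of order $m^{1/\alpha}$. This matches the union bound behind the polynomial limit.

At $m=n$, however, the coordinates are used up. To do better, a predictor must align with several large noise values at once. Listing all sign patterns on $r$ coordinates takes up to $(2n)^r$ predictors and yields a correlation of order $\sqrt r\,(n/r)^{1/\alpha}$. From this point on, the correlation grows only as a power of $\log m$.

### 3.2 Example 2: The Size of the Gain

Table 1 takes $\gamma=3/4$. Its third column comes from the inequality of Basu and Kuchibhotla (2025) with the bound $|X_{ij}|\le\sqrt{nM_1}$, ignoring logarithms.

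| Moments | Zhao and Yu | Maximal inequality | Theorem 4 (optimal) |
|---|---|---|---|
| 4 | $p=o(n^{3/2})$ | $\log p\lesssim n^{1/6}$ | $\log p=O(n^{1/2}\log n)$ |
| 8 | $p=o(n^{3})$ | $\log p\lesssim n^{2/7}$ | $\log p=O(n^{2/3}\log n)$ |

Table 1: Dimensions for which sign consistency is guaranteed.

Corollary 1 also separates laws of equal variance. For Laplace and Gaussian noise, in the regime of case (c), the ratio of the squared thresholds is asymptotic to $\frac14\log(n/\log m)$.

## 4. Discussions

We have shown that, beyond a condition on its largest values, the noise affects Lasso's uniform guarantee only through its distortion-rate function. The necessity statements concern the whole class (2), and an individual design can behave better.

Three cases remain open at a fixed noise level. The first is the boundary $\limsup\tau_n/t_n=1$. The second is the exact constant for bounded $q$. The third arises when $m_n$ is not superpolynomial and the Tail Condition fails. There Theorem 3 gives inconsistency at some noise level, but we locate the critical level only for sub-Gaussian noise.

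## Appendix A. Proofs

Let $\Pi$ be the orthogonal projection onto the span of $X(1)$. Put $\Delta=M_1-M_2$, $K_0=\sqrt{\Delta/M_1}/(2M_2)$, and
$$\ell=\frac\lambda{2\sqrt n},\qquad d=C_{11}^{-1}s,\qquad z=\frac{C_{11}^{-1}X(1)^T\varepsilon}{\sqrt n},\qquad \zeta=\frac{X(2)^T(I-\Pi)\varepsilon}{\sqrt n}.$$
Then $t_n=\eta\sqrt n\,b_n/(K_0\sqrt{M_1q})$. Standard facts on mutual information are used as in Cover and Thomas (2006). The first lemma is the usual form of the KKT conditions (Zhao and Yu, 2006; Wainwright, 2009).

**Lemma 1.** Problem (1) has a solution with the signs of $\beta$ if and only if
$$s_i(\sqrt n\beta_i+z_i-\ell d_i)>0\ \text{ for all relevant } i,\qquad \|\zeta+\ell C_{21}d\|_\infty\le\ell .$$
If moreover the last inequality is strict, the solution is unique.

**Lemma 2.** Under (2), $\|d\|_\infty\le K_0\sqrt q+1/M_2$.

**Proof.** Write $w=C_{11}^{-1}e_i=\alpha e_i+v$ with $v\perp e_i$ and $0<\alpha\le1/M_2$. Put $y=1-M_2\alpha$ and $W=C_{11}-M_2I\succeq0$. Then
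$$e_i^TWw=y,\qquad e_i^TWe_i\le\Delta,\qquad w^TWw=\frac{y(1-y)}{M_2}-M_2\|v\|_2^2.$$
Cauchy–Schwarz for $W$ gives $y^2\le\Delta\,w^TWw$. Hence
$$M_2\|v\|_2^2\le\frac y{M_2}-\frac{M_1y^2}{M_2\Delta}\le\frac\Delta{4M_1M_2}.$$
So $\|v\|_2\le K_0$, and $|d_i|=|w^Ts|\le\alpha+K_0\sqrt q$. ∎

**Proof of Proposition 1.** Since $Ez_i^2\le\sigma^2/M_2$,
$$P(\|z\|_\infty\ge\delta\sqrt n\,b_n)\le\frac{q\sigma^2}{M_2\delta^2nb_n^2}=\frac{A\sigma^2}{\delta^2t_n^2},\qquad A=\frac{\eta^2}{M_1M_2K_0^2}.$$
We work on the complement of this event. For each $q$, we take $a_q$ to be the larger of the two lower bounds imposed in (a) and (b).

(a) Require $a_q\ge1+1/(M_2K_0\sqrt q)$. Here $\ell=(1-\delta)\sqrt n\,b_n/(a_qK_0\sqrt q)$, so Lemma 2 gives $\ell\|d\|_\infty\le(1-\delta)\sqrt n\,b_n$. The first condition of Lemma 1 follows.

Let $H$ consist of the vectors $\pm(I-\Pi)X_j/\sqrt{nM_1}$ for irrelevant $j$. If $Z_H(\varepsilon)<(1-\delta)t_n/a_q$, then $\|\zeta\|_\infty<\eta\ell$, and the second condition holds strictly.

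(b) List $H$ as $h_1,\dots,h_m$, with repetitions if needed. Let all nonzero coefficients equal $b_n$. Let $X(1)$ equal $\sqrt n\,C_{11}^{1/2}$ in its last $q$ rows and zero elsewhere, with $C_{11}$ chosen below.

Suppose first that $q\ge q_0:=1+M_1/\Delta$. Take
$$C_{11}=M_2I+gg^T,\qquad g=\Big(\sqrt\Delta,\,-\sqrt{\tfrac{M_1}{q-1}},\dots,-\sqrt{\tfrac{M_1}{q-1}}\Big)^T .$$
Its diagonal entries are at most $M_1$, and $C_{11}^{-1}=M_2^{-1}(I-gg^T/(2M_1))$. From $g^Ts=\sqrt\Delta-\sqrt{M_1(q-1)}$ we get
$$d_1\ge K_0\sqrt{q-1}+\frac1{2M_2}\ge K_0\sqrt q,\qquad s^Td\ge\frac q{2M_2}.$$
With $M'=M_1-2M_2/q>0$, take the irrelevant columns to be
$$(1-\eta)\frac{X(1)d}{s^Td}+\sqrt{nM'}\,h_j,\qquad j=1,\dots,m.$$
Their squared norms are at most $n(1/s^Td+M')\le nM_1$, and every entry of $C_{21}d$ equals $1-\eta$. So the model is in $\mathcal M_n$, and $\zeta_j=\sqrt{M'}\,h_j^T\varepsilon$.

On $E_n$, Lemma 1 gives an $\ell$ with $\ell d_1<(1+\delta)\sqrt n\,b_n$ and $\sqrt{M'}Z_H(\varepsilon)\le\eta\ell$. Thus $Z_H(\varepsilon)\le(1+\delta)\sqrt{M_1/M'}\,t_n$, and we require $a_q\ge\sqrt{M_1/M'}$.

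For $q<q_0$, take $C_{11}=M_2I$ and irrelevant columns $\sqrt{nM_1}\,h_j$. On $E_n$ we get $\sqrt{M_1}Z_H(\varepsilon)\le\ell<(1+\delta)M_2\sqrt n\,b_n$. It suffices that $a_q\ge\sqrt{q_0}/(2\eta)$. ∎

We next collect properties of $G$.

**Lemma 3.** Let $\xi,\xi'$ be centered with finite variance.

(a) $G_\xi$ is nondecreasing, $G_\xi(aR)\ge aG_\xi(R)$ for $0\le a\le1$, and $G_\xi(1)\ge(E|\xi|)^2$.

(b) $\big|\sqrt{G_\xi(R)}-\sqrt{G_{\xi'}(R)}\big|\le\sqrt{E(\xi-\xi')^2}$.

(c) If $Ee^{\theta\xi}\le e^{K^2\theta^2/4}$ for all $\theta$, then $G_\xi(R)\le K^2R$. The hypothesis holds if $Ee^{\xi^2/K^2}\le3/2$.

(d) If $\bar\xi$ is $\xi$ clipped to $[-Q,Q]$, then $G_\xi(R)\le E(\xi^2-Q^2)_++(E\bar\xi)^2+G_{\bar\xi-E\bar\xi}(R)$.

(e) If $Q\ge\max(1,E\xi^2)$, then $G_\xi(R)\le2E[\xi^2;|\xi|>Q]+4Q^2R/\log(2Q)$.

(f) If $V$ takes at most $r$ nonzero values and $P(V\ne0)\le\pi\le1$, then $I(\xi;V)\le\pi\log(er/\pi)$.

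**Proof.** (a) Multiplying $V$ by an independent Bernoulli$(a)$ variable multiplies the objective by $a$ and the information by at most $a$. For the last claim, take $V=\pm E|\xi|$ according to whether $\xi\geq0$.

(b) Optimizing the scale of $V$ gives
$$\sqrt{G_\xi(R)}=\sup\{EU\xi:\ EU^2\le1,\ I(\xi;U)\le R\}. \tag{5}$$
Given $U$, make it conditionally independent of $\xi'$ given $\xi$. Then $I(\xi';U)\le I(\xi;U)$, and Cauchy–Schwarz gives the claim.

(c) The function $\exp\{(2V\xi-V^2)/K^2\}$ has mean at most one under the product of the marginals. The variational formula for relative entropy then gives $E(2V\xi-V^2)\le K^2I(\xi;V)$.

For the second claim, note that $e^{2x}-1-2x\le2(e^x-1)^2$ for $x\ge0$. Together with Cauchy–Schwarz for power series, this gives
$$e^{2wy}-1-2wy\le2(e^{|wy|}-1)^2\le2(e^{w^2}-1)(e^{y^2}-1).$$
Put $y=\xi/K$ and $w=K\theta/2$, and take expectations.

(d) Clipping both $\xi$ and $V$ increases neither their distance nor their mutual information. So $D_\xi\ge D_{\bar\xi}=D_{\bar\xi-E\bar\xi}$, which rearranges to the claim.

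(e) Put $B=2Q$, $K^2=B^2/\log B$ and $y=\bar\xi-E\bar\xi$, so that $|y|\le B$. By convexity, $Ee^{y^2/K^2}\le1+(B-1)Ey^2/B^2\le3/2$. Also $(E\bar\xi)^2=(E(\xi-\bar\xi))^2\le E[\xi^2;|\xi|>Q]$. Now apply (c) and (d).

(f) The right side bounds the entropy of $V$. ∎

The next lemma is a coding theorem that remains valid at vanishing rates. Part (a) follows Shannon's converse; see Russo and Zou (2016) for the use of information to bound a selected maximum. The variance bound is the convex Poincaré inequality (Boucheron et al., 2013). Part (b) uses random coding (Shannon, 1959; Kostina and Verdú, 2012) to get a success probability bounded away from zero, which concentration then raises to one.

**Lemma 4.** For each $n$, let $\xi$ be centered with $|\xi|\le B$, and put $\tau^2=nG_\xi(R_n)$. Both $\xi$ and $B$ may depend on $n$. Let $\boldsymbol\xi$ be a vector of $n$ independent copies of $\xi$.

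(a) If $H\subset\mathbb B^n$ and $|H|\le2m$, then $EZ_H(\boldsymbol\xi)\le\tau\sqrt{\log(2m)/\log m}$ and $\operatorname{Var}Z_H(\boldsymbol\xi)\le4B^2$.

(b) If $B=o(\tau)$ and $\delta>0$, there are $H_n\subset\mathbb B^{n-q}$ with $|H_n|\le m$ and $P(Z_{H_n}(\boldsymbol\xi)>(1-\delta)\tau)\to1$.

**Proof.** (a) Let $h^*$ be a maximizer. By independence,
$$\sum_iI(\boldsymbol\xi_i;h^*)\le I(\boldsymbol\xi;h^*)\le\log(2m).$$
Let $j$ be an independent uniform index and $U=\sqrt n\,h^*_j$. Then $EU^2\le1$, $I(\boldsymbol\xi_j;U)\le n^{-1}\log(2m)$ and $EU\boldsymbol\xi_j=EZ_H/\sqrt n$. The bound on the mean follows from (5) and Lemma 3(a).

Resampling coordinate $i$ lowers $Z_H$ by at most $2B|h_i^*|$. The one-sided Efron–Stein inequality gives the variance bound.

(b) Let $\delta<1/2$ and $N=n-q$. By Lemma 3(a) there is $V$ with
$$I(\xi;V)\le(1-\delta)R_n,\qquad E(2V\xi-V^2)\ge(1-2\delta)\tau^2/n.$$
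Replacing $V$ by $E(\xi\mid V)$ preserves both inequalities. So we may assume $|V|\le B$ and $E(2V\xi-V^2)=EV^2=:g$.

Let $(\mathbf x,\mathbf v)$ consist of $N$ independent copies of $(\xi,V)$. The sum $S=2\mathbf v^T\mathbf x-\|\mathbf v\|_2^2$ has mean $Ng$ and variance at most $9B^2Ng$. Since $B^2=o(Ng)$, we have $P(S\ge a)\to1$ for $a=(1-\delta)Ng$.

Let $\iota$ be the log density of the law of $(\mathbf x,\mathbf v)$ with respect to the product of its marginals. Then $E\iota\le(1-\delta)\log m$. Also $E\iota_-\le1$, because $P(\iota<-x)\le e^{-x}$. Markov's inequality gives $P(\iota>\log m)\le1-\delta+1/\log m$. So the event
$$F=\{S\ge a,\ \iota\le\log m\}$$
has probability at least $\delta/2$ for large $n$.

Let $\pi(x)=P(F\mid\mathbf x=x)$. Since the density is at most $m$ on $F$, an independent draw $v$ from the law of $\mathbf v$ satisfies $(x,v)\in F$ with probability at least $\pi(x)/m$. Among $m$ such draws, at least one does so with probability at least $1-e^{-\pi(x)}\ge\pi(x)/2$. By Fubini's theorem there are fixed $v_1,\dots,v_m$ such that, with probability at least $\delta/4$, some $v_j$ satisfies $2v_j^T\mathbf x-\|v_j\|_2^2\ge a$. Such a $v_j$ is nonzero, and
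$$\frac{v_j^T\mathbf x}{\|v_j\|_2}\ge\frac{a+\|v_j\|_2^2}{2\|v_j\|_2}\ge\sqrt a .$$

Let $H_n$ consist of the nonzero $v_j$, normalized and padded with $q$ zeros. Then $P(Z_{H_n}\ge\sqrt a)\ge\delta/4$. The variance bound forces $EZ_{H_n}\ge\sqrt a-4B/\sqrt\delta$, and hence $Z_{H_n}\ge\sqrt a-O_P(B)$. Finally $\sqrt a\ge(1-2\delta-o(1))\tau$, and $\delta$ is arbitrary. ∎

**Proof of Proposition 2.** Let $\boldsymbol\xi$ be $\varepsilon$ truncated at $T=T_n$ and centered. Its entries are bounded by $2T=o(t_n)$. By Lemma 4, it suffices to show that whenever $|H_n|\le2m$,
$$\max_{h\in H_n}|h^T(\varepsilon-\boldsymbol\xi)|=o_P(t_n+\tau_n). \tag{6}$$

Write $J=J_n(T)$, $x_*=T\max(1,\sqrt{n/m})$ and $y_i=\varepsilon_i1\{T<|\varepsilon_i|\le x_*\}$. We have $nP(|\varepsilon_1|>x_*)\le J$. So, with probability at least $1-J$,
$$\varepsilon-\boldsymbol\xi=(y-Ey)-E[\varepsilon_1;|\varepsilon_1|>x_*]\,\mathbf 1 .$$
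The last vector has norm at most $\sigma\sqrt J$, by Cauchy–Schwarz. If $m\ge n$, then $y=0$ and (6) follows.

Let $m<n$. The definition of $J$ gives $P(|y_1|>x)\le JT^2/(mx^2)$ for all $x>0$. Fix $h\in\mathbb B^n$ and put $w_i=h_iy_i1\{|h_iy_i|\le T\}$. Then
$$\sum_iP(w_i\ne h_iy_i)\le\frac Jm,\qquad \sum_i|E(h_iy_i-w_i)|\le\frac{\sigma^2}T,\qquad \sum_iEw_i^4\le\frac{2JT^4}m .$$
Also $\sum_iEw_i^2\le v_n:=E[\varepsilon_1^2;|\varepsilon_1|>T]\to0$.

We use the Fuk–Nagaev inequality (Nagaev, 1979): for independent centered $W_i$ and an absolute constant $C_0$,
$$P\Big(\Big|\sum_iW_i\Big|\ge x\Big)\le\frac{C_0\sum_iEW_i^4}{x^4}+2\exp\Big(-\frac{x^2}{C_0\sum_iEW_i^2}\Big).$$
For $W_i=w_i-Ew_i$ and $x=T+\sqrt{2C_0v_n\log m}$, the right side is at most $32C_0J/m+2/m^2$. By a union bound over $H_n$, with probability tending to one,
$$\max_{h\in H_n}|h^T(y-Ey)|\le T+\sqrt{2C_0v_n\log m}+\sigma^2/T .$$
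Since $R_n\le1$, Lemma 3(a) gives $\tau_n^2\ge(E|\xi_n|)^2\log m$, and $E|\xi_n|\to E|\varepsilon_1|>0$. The middle term is therefore $o(\tau_n)$, which proves (6). ∎

**Proof of Theorem 1.** Here $a_q\to1$. For (a), choose $\delta$ with $\limsup\tau_n/t_n<1-\delta$, and combine Propositions 1(a) and 2(a). The latter holds for every sequence $H_n$, so the convergence is uniform over $\mathcal M_n$. For (b), choose $\delta$ with $(1-\delta)\liminf\tau_n/t_n>1+\delta$ along the subsequence, and combine Propositions 1(b) and 2(b). ∎

Below, $\bar a=\sup_qa_q$ and $N=n-q$, and $n$ is large enough that $N\ge n/2$.

**Proof of Theorem 2.** Eventually $m\ge n$, so $J_n(T)=nP(|\varepsilon_1|>T)$. If the Tail Condition fails, there are $c,\delta>0$ with $nP(|\varepsilon_1|>\delta t_n)\ge c$ along a subsequence.

Fix an integer $r$ with $\delta\sqrt r>2\bar a$. Let $H$ consist of all vectors in $\mathbb B^{n-q}$ with $r$ entries equal to $\pm r^{-1/2}$. Then $|H|\le(2n)^r\le m$ eventually. The number of $i\le N$ with $|\varepsilon_i|>\delta t_n$ stochastically dominates a Binomial$(N,c/(2N))$ variable. So it is at least $r$ with probability bounded away from zero. In that case $Z_H(\varepsilon)>2\bar at_n$, and Proposition 1(b) rules out general sign consistency. ∎

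**Proof of Theorem 3.** If (iii) holds for some admissible sequence, Proposition 2(a) gives $Z_{H_n}(c\varepsilon)\le o_P(t_n)$. Proposition 1(a) then yields (i). Clearly (i) implies (ii).

Assume (ii). Applying Proposition 1(b) to $c\varepsilon$ with $c$ large shows that, for every $\delta>0$,
$$\sup\{P(Z_H(\varepsilon)>\delta t_n):\ H\subset\mathbb B^{n-q},\ |H|\le m\}\to0 . \tag{7}$$
Suppose the Tail Condition fails. Then there are $\delta,c_0>0$ and, along a subsequence, points $x\ge T:=\delta t_n$ with
$$\min(n,mx^2/T^2)\,P(|\varepsilon_1|>x)\ge c_0.$$
Let $l=\min(N,\lfloor x^2/T^2\rfloor)$, and take $\min(m,\lfloor N/l\rfloor)$ disjoint blocks of size $l$ in $\{1,\dots,N\}$. They cover at least $\frac14\min(n,mx^2/T^2)$ coordinates. So with probability at least $1-e^{-c_0/4}$, some covered coordinate has $|\varepsilon_i|>x$.

Give each block a vector $h$ supported on it, with independent random entries $\pm l^{-1/2}$. Condition on an $\varepsilon$ with such a coordinate $i$. With probability at least $1/4$, the term $h_i\varepsilon_i$ is positive and the other terms in its block have a nonnegative sum. Then $h^T\varepsilon>x/\sqrt l\ge T$. Hence some fixed choice of signs has $P(Z_H(\varepsilon)>T)\ge(1-e^{-c_0/4})/4$, contradicting (7).

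So the Tail Condition holds. For every admissible sequence, (7) and Proposition 2(b) now force $\tau_n=o(t_n)$. ∎

**Proof of Theorem 4.** The class of laws with $2k$ moments is closed under scaling. By Theorem 3, we must show that (iii) holds for all these laws exactly when (4) holds. When $k\gamma\ge1$ and $\gamma<1$ we have $k>1$, and we put $\theta=(k\gamma-1)/(k-1)\in[0,\gamma)$.

*Sufficiency.* Under (4), $\min(n,m)=O(t_n^{2k})$. Moreover
$$J_n(T)\le\min(n,m)\,T^{-2k}E[|\varepsilon_1|^{2k};|\varepsilon_1|>T],$$
so the Tail Condition holds. Take an admissible $T_n\ge\sqrt{t_n}$.

If $k\gamma<1$, Lemma 3(e) with $Q=2T_n$ gives
$$\tau_n^2\le16T_n^2\log m/\log(4T_n)=O(T_n^2)=o(t_n^2).$$

In the other two cases $R_n\to0$. Put $u=R_n/\log(1/R_n)$. Then $nu^{1-1/k}=O(t_n^2)$. This is trivial for $\gamma=1$, and for $\gamma<1$ it follows from $u=O(n^{\theta-1})$.

Take $Q=\delta u^{-1/(2k)}\to\infty$. Since $|\xi_n|\le|\varepsilon_1|+E|\varepsilon_1|$, we have $E[\xi_n^2;|\xi_n|>Q]=o(Q^{2-2k})$. Lemma 3(e) gives
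$$G_{\xi_n}(R_n)\le\big(8k\delta^2+o(1)\big)u^{1-1/k}.$$
As $\delta$ is arbitrary, $\tau_n=o(t_n)$.

*Necessity.* Suppose (4) fails. If $\gamma=1$, take noise equal to $\pm1$. Lemma 3(a) gives $\tau_n^2\ge n\min(R_n,1)$, which is not $o(t_n^2)$.

In the other cases we will choose, along a subsequence, $x_n\to\infty$ and $\pi_n$ with $\pi_nx_n^{2k}\to0$. Thin the subsequence so that the $x_n$ are distinct, $\sum\pi_n\le1$ and $\sum\pi_nx_n^{2k}<\infty$. Let the noise put mass $\pi_n/2$ at each of $\pm x_n$, and the remaining mass at zero. This law has $2k$ moments.

If $k\gamma<1$, then $\min(n,m)/t_n^{2k}\to\infty$ along a subsequence. Take $x_n=t_n$ and $\pi_n=1/\min(n,m)$. Then $J_n(t_n/2)\ge1$, and the Tail Condition fails.

If $k\gamma\ge1$ and $\gamma<1$, choose along a subsequence $\omega_n\to\infty$ with $\omega_n\le\log n$, such that $r_n=\omega_nn^\theta$ satisfies $r_n\log(2en)\le\log m$. Take $\pi_n=r_n/n$ and $x_n=t_n/\sqrt{r_n}$. Then $x_n\to\infty$ and $\pi_nx_n^{2k}\asymp\omega_n^{1-k}\to0$.

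If the Tail Condition fails for this law, we are done. Otherwise, since $x_n=o(t_n)$, there is an admissible sequence with $T_n\ge x_n$ along the subsequence. By Lemma 3(f), $V=\varepsilon_11\{|\varepsilon_1|=x_n\}$ has $I(\xi_n;V)\le R_n$. Thus $\tau_n^2\ge n\pi_nx_n^2=t_n^2$, and (iii) fails. ∎

**Proof of Corollary 1.** Since $\mathcal M_n$ shrinks as $b_n$ grows, we may take $b_n=(1\pm\delta)b_n^*$. This means $t_n=(1\pm\delta)\sqrt{nG(R_n)}$, which tends to infinity by Lemma 3(a).

*Case (a).* Here $t_n\asymp\sqrt n$, so finite variance gives the Tail Condition. Lemma 3(b) gives $\tau_n\sim\sqrt{nG(R_n)}$, and Theorem 1 applies.

*Case (b).* Lemma 3(c) gives $G(R)\le2\sigma_*^2R$. For the reverse bound, first let $\xi$ be bounded, centered and nondegenerate. By Lemma 3(a), the limit $g=\lim_{R\to0}G_\xi(R)/R$ exists and is positive.

Put $f=e^{\theta\xi}/Ee^{\theta\xi}$, $\mu=Ef\xi$ and $\kappa=Ef\log f$. For small $w$, let $V=\mu$ with conditional probability $wf$, and $V=0$ otherwise. Then $E(2V\xi-V^2)=w\mu^2$ and $I(\xi;V)\le w\kappa+O(w^2)$. So $\mu^2\le g\kappa$, and
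$$\log Ee^{\theta\xi}=\theta\mu-\kappa\le g\theta^2/4 .$$
Thus $g\ge2\sigma_*^2(\xi)$.

Now let $\xi$ equal $\varepsilon_1$ when $|\varepsilon_1|\le B$, and $E(\varepsilon_1\mid|\varepsilon_1|>B)$ otherwise. It is bounded, $E(\varepsilon_1\mid\xi)=\xi$, and $\operatorname{Var}(\varepsilon_1\mid\xi)$ is bounded. Taking $V$ conditionally independent of $\varepsilon_1$ given $\xi$ shows that $G\ge G_\xi$. Fatou's lemma gives $\liminf_{B\to\infty}\sigma_*(\xi)\ge\sigma_*$. Hence $G(R)\sim2\sigma_*^2R$.

Consistency follows from Proposition 1(a) and the bound $P(Z_H(\varepsilon)\ge x)\le2me^{-x^2/(2\sigma_*^2)}$. For failure, apply Lemma 4(b) to $\xi$ with $B$ large and fixed. If $h^*$ maximizes $h^T\boldsymbol\xi$ over $H_n$, conditioning on $\boldsymbol\xi$ shows that $h^{*T}(\varepsilon-\boldsymbol\xi)=O_P(1)$. So $Z_{H_n}(\varepsilon)\ge Z_{H_n}(\boldsymbol\xi)-O_P(1)$, and Proposition 1(b) applies.

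*Cases (c) and (d), lower bounds on $G$.* Put $L=\log(1/R)$ and $u=R/L$, and fix a small $\epsilon>0$. We describe only the large values of the noise, a familiar device at low rates (Weidmann and Vetterli, 2012). By Lemma 3(f), any $V$ with a bounded number of values and $P(V\ne0)\le(1-\epsilon)u$ has $I(\varepsilon_1;V)\le R$ for small $R$.

In case (c), let $Q=(1-\epsilon)\rho L^{1/\nu}$, so that $P(|\varepsilon_1|>Q)\ge u$ for small $R$. Thin this event at random to probability $(1-\epsilon)u$. Let $V=Q\operatorname{sign}\varepsilon_1$ on the thinned event and $V=0$ elsewhere. Then $G(R)\ge(1-\epsilon)uQ^2$.

In case (d), let $Q=\rho((1-2\epsilon)u)^{-1/\alpha}$. On $Q<|\varepsilon_1|\le Q/\epsilon$, let $V$ be $\varepsilon_1$ rounded to a multiple of $\epsilon Q$, and let $V=0$ elsewhere. Then
$$G(R)\ge(1-\epsilon^2)E[\varepsilon_1^2;Q<|\varepsilon_1|\le Q/\epsilon],\qquad E[\varepsilon_1^2;|\varepsilon_1|>x]\sim\frac{\alpha}{\alpha-2}\rho^\alpha x^{2-\alpha}.$$
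Letting $\epsilon\to0$ gives both lower bounds.

*Upper bounds on $G$.* In case (c) take $\phi(x)=(x/\rho)^\nu$ and $Q=(1+\epsilon)\rho L^{1/\nu}$. In case (d) take $\phi(x)=\alpha\log x$ and $Q=\rho u^{-1/\alpha}$. In both cases $-\log P(|\varepsilon_1|>x)\sim\phi(x)$, the ratio $\phi(x)/x^2$ is eventually decreasing, and $\phi(Q)\ge(1-o(1))L$.

Put $K^2=(1+\epsilon)Q^2/L$, which tends to infinity. Then, uniformly for $K/2\le x\le Q$,
$$P(|\varepsilon_1|>x)\le\exp\{-(1-o(1))Lx^2/Q^2\}.$$
Let $\bar\varepsilon$ be $\varepsilon_1$ clipped to $[-Q,Q]$, and $W=(\bar\varepsilon-E\bar\varepsilon)^2/K^2$. Since $E\bar\varepsilon\to0$, we get $P(W>w)\le e^{-(1+\epsilon/2)w}$ for all $w\ge1$ when $R$ is small. So $e^W$ is uniformly integrable. As $W\to0$ in probability, $Ee^W\to1$. Lemma 3(c) and (d) give
$$G(R)\le E(\varepsilon_1^2-Q^2)_++(E\bar\varepsilon)^2+(1+\epsilon)Q^2u .$$
The first term is $o(Q^2u)$ in case (c), and asymptotic to $2Q^2u/(\alpha-2)$ in case (d). The second is at most $P(|\varepsilon_1|>Q)\,E[\varepsilon_1^2;|\varepsilon_1|>Q]=o(Q^2u)$. Letting $\epsilon\to0$ proves both formulas.

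*Removing the truncation.* In case (c), take $T_n$ to be a large multiple of $(\log n)^{1/\nu}$. We have $t_n^2\asymp(\log m)(\log(1/R_n))^{2/\nu-1}$. Treating $\log m\le\sqrt n$ and $\log m>\sqrt n$ separately shows that $T_n=o(t_n)$.

In case (d), with $u=R_n/\log(1/R_n)$, we have $t_n^2\asymp n^{2/\alpha}(nu)^{1-2/\alpha}$ and $nu\ge\log m/\log n\to\infty$. Take $T_n$ with $n^{1/\alpha}\ll T_n\ll t_n$.

In both cases $nE[\varepsilon_1^2;|\varepsilon_1|>T_n]=o(T_n^2)$. So $T_n$ is admissible, and Lemma 3(b) gives $\tau_n\sim\sqrt{nG(R_n)}$. Theorem 1 completes the proof. ∎

**Proof of Corollary 2.** The proof of Proposition 2(a) applies to any sequence $t_n\to\infty$ and does not involve $q$. Both $\|\zeta\|_\infty/\sqrt{M_1}$ and $\sqrt{M_2}\|z\|_\infty$ have the form $Z_H(\varepsilon)$ with $H\subset\mathbb B^n$ and $|H|\le2m$. So both are below $t_n$ with probability tending to one. For $\ell=\sqrt{M_1}\,t_n/\eta$, this gives $\|\zeta\|_\infty<\eta\ell$ and $\|z\|_\infty+\ell\|d\|_\infty<\sqrt n\,b_n$. Lemma 1 applies. ∎
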